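# On the Growth of the Spectral Abscissa and Radius along Analytic Curves: Derogatory Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A(\epsilon)=A^{(0)}+\epsilon A^{(1)}+\cdots$ be an analytic complex matrix function. Burke and Overton showed that if its spectral abscissa grows at rate at most $\delta$, then certain generalized traces of $A^{(1)}$ are constrained. We give stronger conditions on $(A^{(0)},A^{(1)},\delta)$, necessary for every Jordan structure. They are also sufficient for the existence of such a function, provided that at each active eigenvalue either at most one Jordan block has order greater than one, or $A^{(1)}$ satisfies a rank condition. In these cases they give the least attainable $\delta$ exactly. Some of the conditions fail along continuously differentiable curves. Parallel results hold for the spectral radius. Without the proviso, the existence question is NP-hard, even when all Jordan blocks have order two.

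## 1 Introduction

Let $A(\epsilon)=A^{(0)}+\epsilon A^{(1)}+\cdots$ be a square complex matrix, analytic near $\epsilon=0$. Write $\alpha(\epsilon)$ for the largest real part of its eigenvalues and $\rho(\epsilon)$ for their largest modulus. Our subject is the bound

$$\alpha(\epsilon)-\alpha(0)\le\delta\epsilon+o(\epsilon),\qquad \epsilon\downarrow0. \tag{1}$$

Let $\lambda_k$ be the distinct eigenvalues of $A^{(0)}$, with multiplicities $n_k$, and write

$$S^{-1}A^{(0)}S=\mathrm{Diag}(\lambda_kI+N_k),\qquad N_k\text{ nilpotent}. \tag{2}$$

Let $B_k$ be the corresponding diagonal blocks of $S^{-1}A^{(1)}S$. Call $k$ *active* if $\mathrm{Re}\,\lambda_k=\alpha(0)$. Burke and Overton [4, Lemma 4] proved that if (1) holds along a sequence, then for each active $k$

$$\mathrm{Re\,tr}\,B_k\le n_k\delta,\qquad \mathrm{tr}\,N_kB_k\in(-\infty,0],\qquad \mathrm{tr}\,N_k^{j}B_k=0\quad(j\ge2). \tag{3}$$

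The converse asks whether, given $A^{(0)}$ and $A^{(1)}$, the higher coefficients can be chosen so that (1) holds. For nonderogatory eigenvalues, (3) is the right condition [5, 6, 12]. In general it is not sufficient [5]. The infimum of the growth rates over analytic curves is the directional derivative studied in [6], where semisimple eigenvalues are also treated.

Later work turned to subgradients, which take account of nonanalytic perturbations as well [3, 7, 11]. Lidskii's expansions [14] allow any Jordan structure. However, they require nonsingularity hypotheses that (1) rules out whenever an active block has order three or more.

Here is an example of what (3) misses. Let $J_m$ be the nilpotent Jordan block of order $m\ge2$, let $q\ge1$, and take

$$A^{(0)}=J_m\oplus0_q,\qquad A^{(1)}=\left(-\tfrac qm I_m\right)\oplus I_q .$$

Conditions (3) hold with $\delta=0$. We shall see that the least attainable $\delta$ is $0$ if $q<m-1$, and is $1$ if $q\ge m-1$.

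Theorem 1 replaces (3) by stronger conditions, necessary for every Jordan structure. It proves their converse when each active eigenvalue is of one of two kinds:

- It has at most one Jordan block of order greater than one, and $B_k$ is arbitrary. This includes the nonderogatory and semisimple cases.
- It has any Jordan structure, and $B_k$ is *regular* in the sense of Section 3.

Theorem 2 does the same for $\rho$. Theorem 3 shows that, unless P = NP, no criterion that can be tested in polynomial time covers all cases.

## 2 Roots of Polynomials

Consider

$$P(\epsilon,z)=z^n+\beta_1(\epsilon)z^{n-1}+\cdots+\beta_n(\epsilon),\qquad \beta_j(\epsilon)=\sum_{i\ge1}\beta_j^{(i)}\epsilon^i,$$

with analytic coefficients. Put $\beta_0=1$ and $\beta_j=0$ for $j>n$. To treat $\alpha$ and $\rho$ together, fix $\kappa\ge0$ and consider the bound

$$\mathrm{Re}\,z+\kappa|z|^2\le\delta\epsilon+o(\epsilon). \tag{4}$$

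A *model* with $s$ pairs is a polynomial

$$M(\epsilon,z)=\prod_{i=1}^{s}\big((z-\mu_i\epsilon)^2+x_i\epsilon\big)\prod_{j=1}^{n-2s}(z-\nu_j\epsilon),\qquad x_i>0,\quad \mu_i,\nu_j\in\mathbb C. \tag{5}$$

We say that $P$ *has model* $M$ if their roots can be matched with errors $o(\epsilon)$ as $\epsilon\downarrow0$. In that case the roots of $P$ satisfy (4), along one sequence or along all, exactly when

$$\mathrm{Re}\,\mu_i+\kappa x_i\le\delta\quad\text{and}\quad\mathrm{Re}\,\nu_j\le\delta\qquad\text{for all }i,j. \tag{6}$$

The next lemma develops the Puiseux argument of [4, 6]. We write $\sigma_l$ for the $l$th elementary symmetric function.

**Lemma 1.** *If all roots of $P$ satisfy (4) along a sequence $\epsilon\downarrow0$, then $P$ has a model satisfying (6). Whenever $P$ has model (5), $\beta_j$ vanishes to order at least $\max(j/2,\,j-s)$, and*

$$\beta_{2l}^{(l)}=\sigma_l(x), \tag{7}$$

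$$-\frac{\sum_l\beta_{2l+1}^{(l+1)}w^{-2l-1}}{\sum_l\beta_{2l}^{(l)}w^{-2l}}=\frac{\sum_j\nu_j}{w}+\sum_i\frac{2\mu_iw}{w^2+x_i}, \tag{8}$$

$$P(\epsilon,\epsilon\nu)=\epsilon^{n-s}\prod_i x_i\prod_j(\nu-\nu_j)+O(\epsilon^{n-s+1}). \tag{9}$$

**Proof.** The roots are convergent Puiseux series $\sum_{\theta>0}a_\theta\epsilon^\theta$. Along the sequence their real parts are at most $C\epsilon$, and their sum is $-\beta_1=O(\epsilon)$. So each real part is $O(\epsilon)$ along the sequence, which forces $\mathrm{Re}\,a_\theta=0$ for $\theta<1$.

Continuation around $0$ permutes the roots and replaces $a_\theta$ by $e^{2\pi\mathrm i\theta}a_\theta$. For $\theta<1$ both numbers are therefore purely imaginary, so $a_\theta=0$ unless $\theta=1/2$. The same permutation sends $(a_{1/2},a_1)$ to $(-a_{1/2},a_1)$, so the roots with $a_{1/2}\ne0$ can be paired. This gives the model, and (6) follows.

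Now suppose $P$ has model (5). Let $R(w)$ be the right side of (8). Multiplying out the linear factors gives, coefficientwise in $w$,

$$t^{-n}P(t^2,tw)=w^{n-2s}\prod_i(w^2+x_i)\,\big(1-tR(w)\big)+o(t).$$

The coefficient of $w^{n-j}$ on the left is $t^{-j}\beta_j(t^2)$. This yields the order $j/2$, together with (7) and (8). Substituting $z=\epsilon\nu$ in the linear factors yields (9), and hence the order $j-s$. □

## 3 Eigenvalues of Matrices

Throughout this section $N$ is nilpotent of order $n$, with Jordan blocks of orders $m_1\ge\cdots\ge m_g$. Its rank is $r=n-g$. We study analytic functions $H(\epsilon)=N+\epsilon B+\cdots$ and write $P(\epsilon,z)=\det(zI-H(\epsilon))$.

For $0\le j\le n$ define

$$d_j=\min\{l\ge0:\ m_1+\cdots+m_l\ge j\}.$$

The sum $m_1+\cdots+m_l$ is at most $l+r$. It equals $l+r$ if $m_l=1$, and is at least $2l+m_1-2$ if $m_l\ge2$. Consequently

$$j-r\le d_j\le\max(\lceil j/2\rceil,\ j-r), \tag{10}$$

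$$d_j<j/2\qquad\text{if }N^2\ne0,\ j\text{ is odd and }3\le j<2r. \tag{11}$$

In particular, $d_j=j-r$ for $j\ge2r$.

Let $f_j=f_j(B)$ be the coefficient of $\epsilon^{d_j}z^{n-j}$ in $\det(zI-N-\epsilon B)$. Thus $f_0=1$, and we put $f_j=0$ for $j>n$. By [4, Lemma 2], $\beta_j^{(1)}=-\mathrm{tr}\,N^{j-1}B$, so

$$f_j=-\mathrm{tr}\,N^{j-1}B\qquad(1\le j\le m_1).$$

These are the quantities appearing in (3). The remaining $f_j$ are nonlinear in $B$.

Let the columns of $X$ and the rows of $Y$ be bases of the right and left null spaces of $N$. Define the $g\times g$ pencil

$$\Pi(\nu)=Y(\nu I-B)X.$$

The rank of $YX$ is the number of Jordan blocks of order one. For $e\ge0$, let $\Delta_e$ be the monic greatest common divisor of the minors of $\Pi$ of order $g-e$. We put $\Delta_e=0$ if they all vanish, and $\Delta_e=1$ if $e\ge g$. Note that $\Delta_{e+1}$ divides $\Delta_e$.

The exponents $d_j$ and the matrix $YBX$ come from Lidskii's theory, and part (a) below is known [14]. The $f_j$ are the invariants studied by Panyushev, Premet and Yakimova [15].

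**Lemma 2.**

(a) *$\beta_j(\epsilon)=f_j\epsilon^{d_j}+O(\epsilon^{d_j+1})$.*

(b) *$P(\epsilon,\epsilon\nu)$ is divisible by $\epsilon^g$, and its coefficient of $\epsilon^{g+e}$ is divisible by $\Delta_e(\nu)$. For a constant $c\ne0$, its coefficient of $\epsilon^g$ is*

$$c\det\Pi(\nu)=\sum_{j:\ d_j=j-r}f_j\,\nu^{n-j}. \tag{12}$$

**Proof.** (a) Take $N$ in Jordan form and expand a principal minor of order $j$ of $N+E$. Regard each term as a union of directed cycles on $j$ indices. If the term has $l$ factors from $E$, deleting those arcs leaves $l$ paths, possibly single vertices. Each path lies in one Jordan block. Hence $l\ge d_j$, and (a) follows.

(b) Multiply $\epsilon\nu I-H(\epsilon)$ on both sides by constant invertible matrices that take $N$ to $I_r\oplus0_g$. Taking a Schur complement over $\mathbb C[\nu][[\epsilon]]$ gives

$$P(\epsilon,\epsilon\nu)=\epsilon^g\,(c+O(\epsilon))\det\big(\Pi(\nu)+O(\epsilon)\big).$$

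For $i\le e$, the coefficient of $\epsilon^i$ in the last determinant is a polynomial combination of minors of $\Pi$ of order at least $g-e$. It is therefore divisible by $\Delta_e$. The second expression in (12) follows from (a) and (10). □

Call $B$ *regular* if the derivative of $f=(f_1,\dots,f_n)$ has rank $n$ at $B$.

**Remark.** For every $N$, the regular matrices form a dense Zariski open set, and $f$ maps this set onto $\mathbb C^n$. To see this, use the familiar companion construction. Take $N$ in Jordan form with blocks in decreasing order, and for $y\in\mathbb C^n$ put

$$B_y=J_n-N-ye_1^T.\qquad\text{Then}\quad\det(zI-N-\epsilon B_y)=z^n+\sum_j y_j\epsilon^{d_j}z^{n-j}. \tag{13}$$

Thus $f(B_y)=y$, and each $B_y$ is regular by the chain rule.

For matrices $B$ that are not regular we need a fact about singular pencils.

**Lemma 3.** *Suppose $\det\Pi\equiv0$ and the coefficient of $\nu$ in $\Pi$ has rank $g-1$. Let $e\ge1$, and let $\gamma$ be a multiple of $\Delta_e$ of degree at most $g-1$. Then there is a polynomial matrix $E(\epsilon)$, with $E(0)=0$, such that*

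$$\det(\Pi(\nu)-E(\epsilon))=\epsilon^e\gamma(\nu).$$

**Proof.** Let $L_a=[\nu I_a,\,0]-[0,\,I_a]$. In the Kronecker form [9, Ch. XII], the nullity of the coefficient of $\nu$ is the number of blocks $L_a$ plus the number of blocks at infinity. Since $\Pi$ is square and singular, we may assume

$$\Pi=(\nu I-W_0)\oplus L_a\oplus L_b^T.$$

Take $W_0$ to be the direct sum of the companion matrices, with ones on the superdiagonal, of its invariant polynomials $p_1,p_2,\dots$, where $p_{i+1}\mid p_i$. The Smith form shows that $\Delta_e=\prod_{i\ge e}p_i$. Leave the blocks with $i\ge e$ unperturbed. They contribute the factor $\Delta_e$.

The other companion blocks, followed by $L_a$, form a $k\times(k+1)$ lower Hessenberg pencil $[\nu I_k,0]-Z$. The superdiagonal of $Z$ consists of ones and at most $e-1$ zeros. Replace these zeros by $\epsilon$. For $0\le i\le k$, deleting column $i+1$ now gives the minor $\pm\epsilon^{t_i}\phi_i(\nu)$. Here $t_i\le e-1$, and $\phi_i$ is the leading principal minor of order $i$. It is monic of degree $i$ and independent of $\epsilon$.

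The maximal minors of $L_b^T$ are $\pm\nu^l$, $0\le l\le b$. Consider the $(b+1)\times(k+1)$ zero block lying in the rows of $L_b^T$ and the columns of the Hessenberg pencil. Fill it with entries $c_{li}\epsilon^{e-t_i}$. By Laplace expansion, the whole determinant becomes

$$\epsilon^e\Delta_e(\nu)\sum_{l,i}\pm c_{li}\,\nu^l\phi_i(\nu).$$

The sum can be made any polynomial of degree at most $b+k=g-1-\deg\Delta_e$. □

We say that a model $M$ *fits* $B$ if:

- $s\le r$;
- for every $j$, its coefficient of $z^{n-j}$ is $f_j\epsilon^{d_j}+O(\epsilon^{d_j+1})$;
- $\Delta_{r-s}$ divides $\prod_j(\nu-\nu_j)$.

**Lemma 4.** *Let $M$ fit $B$. Suppose either that $B$ is regular, or that $N$ has at most one block of order greater than one and $s\in\{0,1,r\}$. Then there is an analytic $H(\epsilon)=N+\epsilon B+\cdots$ whose characteristic polynomial has model $M$.*

**Proof.** Let $\Phi_j(\epsilon,C)$ be the coefficient of $z^{n-j}$ in $\det(zI-N-\epsilon C)$, divided by $\epsilon^{d_j}$. By Lemma 2(a), $\Phi$ is a polynomial map with $\Phi(0,\cdot)=f$. If $B$ is regular, the implicit function theorem gives an analytic $C(\epsilon)$ with $C(0)=B$ and $\det(zI-N-\epsilon C(\epsilon))=M$.

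If $N=0$, take $H=\epsilon B$. If $g=1$, then $f$ is linear and onto, so $B$ is regular. There remains the case $N=J_m\oplus0_q$, with $m=r+1\ge2$ and $q=g-1\ge1$.

Conjugating $H$ by $I+\epsilon Z$ adds $ZN-NZ$ to $B$ and changes neither $P$, $f$ nor $\Pi$. We may therefore assume that $B$ is in Arnold's normal form [2],

$$\begin{bmatrix}e_m(b_0,\dots,b_{m-1})&e_mu\\ ve_1^T&W\end{bmatrix},$$

where $u$ is a row and $v$ is a column. For any matrix $C$ of this form, with $b(z)=\sum b_iz^i$,

$$\det(zI-N-\epsilon C)=(z^m-\epsilon b(z))\det(zI-\epsilon W)-\epsilon^2u\,\mathrm{adj}(zI-\epsilon W)\,v. \tag{14}$$

With $\chi=\det(\nu I-W)$, we also have

$$\Pi=\begin{bmatrix}-b_0&-u\\-v&\nu I-W\end{bmatrix},\qquad \det\Pi=-b_0\chi-u\,\mathrm{adj}(\nu I-W)v .$$

Put $e=r-s$. Then $M(\epsilon,\epsilon\nu)=\epsilon^{g+e}G(\epsilon,\nu)$, where

$$G=\prod_i\big(x_i+\epsilon(\nu-\mu_i)^2\big)\prod_j(\nu-\nu_j).$$

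Since $M$ fits $B$, (12) and (14) show that the value of $\epsilon^eG$ at $\epsilon=0$ is $\det\Pi$.

We first construct analytic $u_\epsilon,v_\epsilon,W_\epsilon$, equal to $u,v,W$ at $\epsilon=0$, such that

$$\epsilon^eG+u_\epsilon\,\mathrm{adj}(\nu I-W_\epsilon)\,v_\epsilon\equiv\epsilon^{e+1}\Gamma(\epsilon,\nu)\pmod{\det(\nu I-W_\epsilon)}. \tag{15}$$

Here $\Gamma$ is to be analytic, of degree less than $q$ in $\nu$, and zero if $e=0$.

If $e=0$, then $G=\psi\det\Pi$ with $\psi(\epsilon,\nu)=\prod_i(1+\epsilon(\nu-\mu_i)^2/x_i)$. Keep $v$ and $W$ fixed and take $u_\epsilon=u\,\psi(\epsilon,W)$. Since $W\,\mathrm{adj}(\nu I-W)\equiv\nu\,\mathrm{adj}(\nu I-W)$ modulo $\chi$, this gives (15).

If $e\ge1$, then $\det\Pi\equiv0$. The polynomial $\Delta_e$ divides both $G(0,\cdot)$ and the minor $\chi$. Hence it divides the remainder $\gamma$ of $G(0,\cdot)$ modulo $\chi$. Apply Lemma 3, and read $u_\epsilon,v_\epsilon,W_\epsilon$ from the perturbed pencil. The left side of (15) is congruent to $\epsilon^e(G-\gamma)$, and the remainder of $G-\gamma$ vanishes at $\epsilon=0$. This again gives (15).

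Now set

$$P^*=M-\epsilon^{n-s+1}\Gamma(\epsilon,z/\epsilon).$$

The correction is analytic, is $O(\epsilon^2)$, and has degree less than $q\le n-2$ in $z$. By (15), the polynomial

$$P^*+\epsilon^2u_\epsilon\,\mathrm{adj}(zI-\epsilon W_\epsilon)v_\epsilon$$

is divisible by the monic polynomial $\det(zI-\epsilon W_\epsilon)$. The quotient has the form $z^m-\epsilon b_\epsilon(z)$, with $b_\epsilon$ analytic and of degree less than $m$. Since $M$ fits $B$, comparing terms of first order in $\epsilon$ with (14) shows that $b_\epsilon=b$ at $\epsilon=0$.

These data define a normal form $C(\epsilon)$ with $C(0)=B$. By (14), $N+\epsilon C(\epsilon)$ has characteristic polynomial $P^*$.

It remains to check that $P^*$ has model $M$. If $e=0$, the two are equal. Otherwise $s\le1$, and $\epsilon^{s-n}P^*(\epsilon,\epsilon\nu)\to G(0,\nu)$. By Hurwitz's theorem, $P^*$ has $n-2s$ roots $\nu_j\epsilon+o(\epsilon)$. If $s=1$, note that $P^*$ and $M$ have the same coefficients of $z^{n-1}$ and $z^{n-2}$. The other two roots therefore have sum $2\mu_1\epsilon+o(\epsilon)$ and product $x_1\epsilon+O(\epsilon^2)$. They equal $\pm\mathrm i\sqrt{x_1\epsilon}+\mu_1\epsilon+o(\epsilon)$. □

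We can now state the conditions that replace (3). Together they will be called $\mathcal C(N,B,\delta,\kappa)$.

**(C1)** $f_j=0$ whenever $d_j<j/2$. If $f_{2r}=0$, then also $f_j=0$ for all $j>2r$.

**(C2)** For some integer $s$ with $0\le s\le\min(r,n/2)$, there are $x_1,\dots,x_s>0$ such that $f_{2l}=\sigma_l(x)$ whenever $2l\le n$ and $d_{2l}=l$. In (C3)–(C5), $s$ is the least such integer.

**(C3)** $\Delta_{r-s}$ is nonzero and has degree $h\le n-2s$. Its roots $\nu_1,\dots,\nu_h$ satisfy $\mathrm{Re}\,\nu_j\le\delta$.

**(C4)** $\mathrm{Re}\big(\mathrm{tr}\,B-\sum_{j\le h}\nu_j\big)+2\kappa\,|\mathrm{tr}\,NB|\le(n-h)\delta$.

**(C5)** If $N^2=0$, there are $\mu_0,\dots,\mu_s\in\mathbb C$ such that

$$-\frac{\sum_{l=0}^rf_{2l+1}w^{-2l-1}}{\sum_{l=0}^rf_{2l}w^{-2l}}=\frac{\mu_0}{w}+\sum_{i=1}^s\frac{2\mu_iw}{w^2+x_i},$$

$$\mathrm{Re}\,\mu_i+\kappa x_i\le\delta\quad(i\ge1),\qquad \mathrm{Re}\Big(\mu_0-\sum_{j\le h}\nu_j\Big)\le(n-2s-h)\delta .$$

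When $N^2=0$, we have $d_j=\lceil j/2\rceil$ for $j\le\min(2r+1,n)$. Then (C2) determines $s$ and the $x_i$, and (C5) is a condition on poles and residues.

**Lemma 5.** *If the eigenvalues of an analytic $H(\epsilon)=N+\epsilon B+\cdots$ satisfy (4) along a sequence, then $\mathcal C(N,B,\delta,\kappa)$ holds.*

*Conversely, suppose $\mathcal C(N,B,\delta,\kappa)$ holds, and either $B$ is regular or $N$ has at most one block of order greater than one. Then the eigenvalues of some such $H$ satisfy (4) as $\epsilon\downarrow0$.*

**Proof.** *Necessity.* By Lemma 1, $P$ has a model satisfying (6), say with $s'$ pairs. Comparing (9) with Lemma 2(b) shows that $s'\le r$ and that $\Delta_{r-s'}$ divides $\prod_{j\le n-2s'}(\nu-\nu_j)$.

The order bound $j/2$ gives the first part of (C1), and (7) gives (C2) with $s\le s'$. If $2r<n$ and $f_{2r}=0$, then (7) gives $s'<r$. For $j>2r$, the order of $\beta_j$ is then at least $j-s'>d_j$. This completes (C1).

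Since $\Delta_{r-s}$ divides $\Delta_{r-s'}$, (C3) holds.

Next, $\mathrm{tr}\,B=2\sum\mu_i+\sum\nu_j$ and $-\mathrm{tr}\,NB=\sum x_i$. Omit the $h$ roots supplied by $\Delta_{r-s}$ and sum (6) over the other $n-h$ roots. This gives (C4).

If $N^2=0$, then $s=s'$, and (8) gives (C5) with $\mu_0=\sum_{j\le n-2s}\nu_j$.

*Sufficiency.* We construct a model that satisfies (6) and fits $B$. Take $s$ and the $x_i$ from (C2), and $\nu_1,\dots,\nu_h$ from (C3). If $s=r$, then $f_{2r}=\prod x_i\ne0$, so (C1) and (12) give

$$\sum_{j\ge2r}f_j\nu^{n-j}=f_{2r}\,\Delta_0(\nu),\qquad h=n-2r. \tag{16}$$

Suppose first that $N^2\ne0$. Then $h\le g<n$ and $\sum x_i=-\mathrm{tr}\,NB$. Set

$$c=\frac{\mathrm{tr}\,B-\sum_{j\le h}\nu_j+2\kappa\sum x_i}{n-h},\qquad \mu_i=c-\kappa x_i,\qquad \nu_j=c\quad(j>h).$$

By (C3) and (C4), (6) holds. Also $2\sum\mu_i+\sum\nu_j=\mathrm{tr}\,B$.

Suppose next that $N^2=0$. Take the $\mu_i$ from (C5). Choose the $\nu_j$ with $j>h$ equal to one another, so that the sum of all the $\nu_j$ is $\mu_0$. If $s<r$, this is possible because $h\le\mathrm{rank}\,YX=n-2r<n-2s$. If $s=r$, there is nothing to choose, and (16) gives $\sum\nu_j=-f_{2r+1}/f_{2r}=\mu_0$. Again (6) holds.

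By Lemma 1 and (10), the coefficient of $z^{n-j}$ in the resulting model vanishes to order at least $d_j$. Its coefficient of $\epsilon^{d_j}$ equals $f_j$ in each of the following cases, which are exhaustive by (10).

- If $d_j<j/2$, both are zero.
- If $d_j=j/2$, use (7) and (C2).
- If $j<2r$ and $d_j=(j+1)/2$, then by (11) either $N^2=0$, and we use (8) and (C5), or $j=1$, and we use the trace.
- If $j>2r$ and $s=r$, use (9) and (16).
- If $j>2r$ and $s<r$, then $f_{2r}=0$, and both are zero by (C1) and Lemma 1.

So the model fits $B$.

Finally, suppose $N$ has exactly one block of order greater than one. Then $d_j=\max(1,j-r)$ for $j\ge1$, so (C2) prescribes at most $\sigma_1(x)$ and $\sigma_r(x)$. If $1<s<r$, the single number $\sum x_i$ would also satisfy (C2), contradicting minimality. Thus $s\in\{0,1,r\}$, as is also true when $N=0$. Lemma 4 completes the proof. □

## 4 The Spectral Abscissa

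We return to the notation (2).

**Theorem 1.**

(a) *If $A(\epsilon)$ is analytic and (1) holds along a sequence, then $\mathcal C(N_k,B_k,\delta,0)$ holds for every active $k$.*

(b) *Let $A^{(0)}$, $A^{(1)}$ and $\delta$ satisfy these conditions. Suppose that, for each active $k$, either $N_k$ has at most one Jordan block of order greater than one or $B_k$ is regular. Then some matrix polynomial $A(\epsilon)=A^{(0)}+\epsilon A^{(1)}+\cdots$ satisfies (1).*

**Proof.** Let $D=S^{-1}A^{(0)}S$. Consider the map

$$(Z,T)\mapsto(I+Z)T(I+Z)^{-1},$$

where $T$ is block diagonal and $Z$ has zero diagonal blocks. Its derivative at $(0,D)$ is $(Z,T)\mapsto ZD-DZ+T$. This is invertible because the $\lambda_k$ are distinct.

By the inverse function theorem, every analytic $A$ with the given first two coefficients is similar to $\mathrm{Diag}(\lambda_kI+H_k(\epsilon))$, with $H_k=N_k+\epsilon B_k+\cdots$ analytic. Moreover, every such collection of $H_k$ arises from such an $A$.

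Only the active blocks affect $\alpha$ for small $\epsilon$. Lemma 5 with $\kappa=0$ now gives (a), and gives (b) with an analytic $A$.

The eigenvalues of a matrix of order $n$ are locally Hölder continuous with exponent $1/n$ [16, §IV.1]. Truncating $A$ after degree $n$ therefore changes them by $o(\epsilon)$. □

Part (a) contains (3). The vanishing traces are the cases $3\le j\le m_1$ of (C1). The sign of $\mathrm{tr}\,NB$ is the case $l=1$ of (C2). The trace inequality follows from (C3) and (C4).

Under the hypothesis on Jordan blocks or regularity in (b), the theorem gives the least attainable $\delta$. For instance, let $A^{(0)}=J_m\oplus0_q$ with $m\ge3$, and let $A^{(1)}=B$ be arbitrary. By the inequality of arithmetic and geometric means, (C2) becomes

$$f_2\ge0,\qquad 0\le f_{2r}\le(f_2/r)^r,\qquad r=m-1.$$

If this or (C1) fails, no $\delta$ is attainable. Otherwise $s=r$ if $f_{2r}>0$, $s=1$ if $f_{2r}=0<f_2$, and $s=0$ if $f_2=0$. The least attainable $\delta$ is then

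$$\max\left\{\mathrm{Re}\,\nu_1,\ \dots,\ \mathrm{Re}\,\nu_h,\ \frac{\mathrm{Re}(\mathrm{tr}\,B-\nu_1-\cdots-\nu_h)}{n-h}\right\},$$

where the $\nu_j$ are the roots of $\Delta_{r-s}$. The other requirements of (C3) are automatic here: use (16) if $s=r$, and the fact that $\Delta_{r-s}$ divides $\chi$ if $s<r$.

**Example 1.** In the example of the Introduction, $f_1=\cdots=f_n=0$, so $s=0$. Also $\Pi=0\oplus(\nu-1)I_q$, whence

$$\Delta_r=(\nu-1)^{\max(q-m+2,\,0)}.$$

Conditions (C3)–(C5) give the values stated there.

**Example 2.** Analyticity matters in (a). Let $N=J_3\oplus0_1$, so that $(d_1,\dots,d_4)=(1,1,1,2)$. In (13) take $y(\epsilon)=(0,6,-8\mathrm i\sqrt\epsilon,-3)$. The curve $N+\epsilon B_{y(\epsilon)}$ is continuously differentiable for $\epsilon\ge0$. Its characteristic polynomial is

$$(z-\mathrm i\sqrt\epsilon)^3(z+3\mathrm i\sqrt\epsilon),$$

so its spectral abscissa is identically zero.

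Its tangent has $f_4=-3$, which violates (C2). Hence $\alpha(\epsilon)/\epsilon\to+\infty$ along every analytic curve with this tangent. The subderivative of the spectral abscissa, in the sense of [7], is nevertheless nonpositive in this direction.

## 5 The Spectral Radius

Now call $k$ active if $|\lambda_k|=\rho(0)$, and consider

$$\rho(\epsilon)-\rho(0)\le\delta\epsilon+o(\epsilon). \tag{17}$$

**Theorem 2.** *Both parts of Theorem 1 hold for (17), with the same hypothesis on Jordan blocks or regularity in (b), when the conditions are replaced as follows.*

(i) *If $\rho(0)>0$, require $\mathcal C\big(\omega_kN_k,\ \omega_kB_k,\ \delta,\ 1/(2\rho(0))\big)$ for each active $k$, where $\omega_k=\overline\lambda_k/\rho(0)$.*

(ii) *If $\rho(0)=0$, put $N=A^{(0)}$ and $B=A^{(1)}$. Require that $f_j=0$ whenever $d_j<j$, that $\Delta_r\ne0$, and that the roots $\nu_1,\dots,\nu_h$ of $\Delta_r$ satisfy*

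$$|\nu_j|\le\delta,\qquad\Big|\mathrm{tr}\,B-\sum_{j\le h}\nu_j\Big|\le(n-h)\delta.$$

**Proof.** (i) For $z=\omega_k(\lambda-\lambda_k)$ we have

$$\frac{|\lambda|^2-\rho(0)^2}{2\rho(0)}=\mathrm{Re}\,z+\frac{|z|^2}{2\rho(0)}.$$

Thus (17) is equivalent to (4) for the eigenvalues of each active $\omega_kH_k$, with $\kappa=1/(2\rho(0))$. Multiplying both $N_k$ and $B_k$ by $\omega_k$ multiplies $f_j$ by $\omega_k^j$, so it preserves regularity. The proof of Theorem 1 now applies.

(ii) If (17) holds along a sequence, Lemma 1 gives a model. It must have $s=0$ and all $|\nu_j|\le\delta$. The conditions then follow from Lemmas 1 and 2 and the triangle inequality.

Conversely, if $N=0$, take $A=\epsilon B$. Otherwise $h<n$, and $d_j<j$ for $j\ge2$. Take $s=0$, and choose the $\nu_j$ with $j>h$ equal to one another so that all the $\nu_j$ sum to $\mathrm{tr}\,B$. This model fits $B$ and has all $|\nu_j|\le\delta$. Apply Lemma 4 and truncate as before. □

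In case (i), (C3) and (C4) imply the inequality

$$\mathrm{Re}(\overline\lambda_k\mathrm{tr}\,B_k)+|\mathrm{tr}\,N_kB_k|\le n_k\delta|\lambda_k|$$

of [4, Lemma 5]. The other conclusions of that lemma follow from (C1) and (C2).

## 6 Jordan Blocks of Order Two

The extra hypothesis in the converse statements cannot simply be dropped. Take blocks of order $p$ and

$$A^{(0)}=\begin{bmatrix}0&I\\0&0\end{bmatrix},\qquad A^{(1)}=\begin{bmatrix}0&0\\F_0-I&F_1\end{bmatrix}. \tag{18}$$

For any analytic $A$ with these coefficients, let $E$ be the lower left block of its coefficient of $\epsilon^2$. For bounded $z$, the Schur complement of the upper right block gives

$$\det(zI-A)=(1+O(\epsilon^2))\det\Big((z^2+\epsilon)I-\epsilon(F_0+zF_1+\epsilon E)+O(|z\epsilon^2|+|\epsilon|^3)\Big). \tag{19}$$

For example, let $F_0=0$ and $F_1=\mathrm{Diag}(2,-2)$. Then $f=(0,2,0,1)$, and (C1)–(C5) hold with $\delta=\kappa=0$. But substituting $z=\pm\mathrm i\sqrt\epsilon+\mu\epsilon$ in (19) gives the limiting equation $\det(2\mu I-F_1)=0$. So $\alpha(\epsilon)=\epsilon+o(\epsilon)$ for every such $A$.

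In general, $E$ acts as an output feedback gain. Pole placement and stabilization by output feedback are NP-hard [8, 13, 1]. We give a direct reduction for the present problem.

**Theorem 3.** *For rational data (18), it is NP-hard to distinguish between the following cases.*

(i) *Some quadratic $A(\epsilon)$ with these first two coefficients has $\alpha(\epsilon)=0$ for all $\epsilon\ge0$.*

(ii) *Every analytic $A(\epsilon)$ with these first two coefficients has $\alpha(\epsilon)/\epsilon\to+\infty$ as $\epsilon\downarrow0$.*

**Proof.** We use the NP-complete problem PARTITION [10]. Given positive integers $c_1,\dots,c_m$, with $m\ge2$, it asks whether some subset has sum $c=\frac12\sum c_i$.

*Step 1: a determinant identity.* Define $\gamma$ by $\prod(1+c_i\eta)=1+\eta\gamma(\eta)$. For $K=[K_2,\dots,K_m]$ with $K_i\in\mathbb C^{2\times2}$, put

$$V_K(\zeta)=\begin{bmatrix}1+c\zeta^3&\zeta^2\gamma(\zeta^3)\\ \zeta&1+c\zeta^3\end{bmatrix}-\sum_{i=2}^mK_i\zeta^{3i}.$$

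With $\eta=\zeta^3$, the diagonal entries are arbitrary polynomials $a_1(\eta),a_2(\eta)$ of degree at most $m$ beginning with $1+c\eta$. The off-diagonal entries have the form $\zeta^2\gamma+b_1(\eta)$ and $\zeta+b_2(\eta)$. Thus

$$\det V_K=(a_1a_2-b_1b_2-\eta\gamma)-\zeta b_1-\zeta^2\gamma b_2.$$

Separate the exponents of $\zeta$ modulo 3. We find that $\det V_K\equiv1$ exactly when $b_1=b_2=0$ and $a_1a_2=\prod(1+c_i\eta)$. By unique factorization, such a $K$ exists exactly when the instance of PARTITION has a solution.

*Step 2: a nilpotency problem.* Write $V_0=I+\sum_{j=1}^{3m}T_j\zeta^j$. Let $T$ be the block companion matrix with first block row $(-T_1,\dots,-T_{3m})$ and identities on its block subdiagonal. Put

$$D=[I,0,\dots,0]^T,\qquad\Psi=[I,\zeta I,\dots,\zeta^{3m-1}I]^T.$$

Then $\det(I-\zeta T)=\det V_0$ and $(I-\zeta T)\Psi=DV_0$. Let $C$ select from $\Psi$ the blocks $\zeta^{3i-2}I$, for $2\le i\le m$. Define

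$$F(K)=\begin{bmatrix}0&C&0&0\\0&0&I&0\\0&T&0&D\\K&0&0&0\end{bmatrix}=F_0+F_1+\hat K.$$

Here $F_0$ is the block superdiagonal, $F_1$ contains only $T$, and $\hat K$ contains only $K$. The order of $F(K)$ is $p=14m$. With $\zeta=\tau^2$, elimination gives

$$\det(I-\tau F(K))=\det(I-\zeta T-\zeta^2DKC)=\det(V_0-\zeta^2KC\Psi)=\det V_K(\zeta).$$

So the instance has a solution exactly when some $F(K)$ is nilpotent.

We use these $F_0,F_1$ in (18). They can be computed in polynomial time. For $\tau\ne0$ and $\Lambda=\mathrm{Diag}(I,\tau I,\tau^2I,\tau^3I)$, we have

$$\Lambda^{-1}(F_0+\tau^2F_1+\tau^4\hat K)\Lambda=\tau F(K). \tag{20}$$

*Step 3: a solution gives (i).* Let $F(K)$ be nilpotent, and take

$$A(\epsilon)=\begin{bmatrix}0&I\\ \epsilon(I+\epsilon\hat K)(F_0-I)&\epsilon(I+\epsilon\hat K)F_1\end{bmatrix}.$$

Since $\hat K^2=0$, its characteristic polynomial is

$$\det\big((z^2+\epsilon)I-\epsilon(F_0+zF_1+z^2\hat K)\big).$$

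By (20), this equals $(z^2+\epsilon)^p$. Hence (i) holds.

*Step 4: failure of (ii) gives a solution.* If (ii) fails, some analytic $A$ satisfies (1) along a sequence, for some $\delta$. Its characteristic polynomial $P$ then has a model. Since $F_0$ is nilpotent, (19) gives $t^{-2p}P(t^2,tw)\to(w^2+1)^p$. So the Puiseux roots form $p$ pairs $\pm\mathrm i\sqrt\epsilon+O(\epsilon)$. These expansions also hold for complex $\epsilon$.

Fix $w$ and set

$$z=\tau^2,\qquad\epsilon=-\frac{\tau^4}{1-\tau w},\qquad\text{so that}\quad z^2+\epsilon=\epsilon\tau w.$$

Each pair of roots contributes a factor $z^2+\epsilon+O(\tau^6)$ to $P$. Hence $(\epsilon\tau)^{-p}P\to w^p$ as $\tau\to0$.

On the other hand, conjugate the matrix in (19) by $\Lambda$, which multiplies block $(i,j)$ by $\tau^{j-i}$. This gives

$$(\epsilon\tau)^{-p}P\to\det(wI-F(K)),$$

where $-K$ is block $(4,1)$ of $E$. Thus $F(K)$ is nilpotent, and the instance has a solution. □

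The same reduction applies to the spectral radius of $I+A(\epsilon)$. For the curve in Step 3, this radius is $\sqrt{1+\epsilon}$. In case (ii) it is at least $1+\alpha(\epsilon)$, so (17) fails for every $\delta$.
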